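# Minimax Oracle Inequalities for Binary Decision Rules via Sequential PAC-Bayesian Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study binary decisions in which a false negative costs $A(X)$ and a false positive costs $B(X)$. Pellatt and Sun proved a PAC-Bayesian oracle inequality for this problem under sub-Gaussian costs. We construct aggregation rules that improve their inequality, and we identify the best possible remainder for every distribution of the costs with $E\min(A,B)<\infty$. That remainder is a value-of-information function of complexity and confidence. It is an upper bound in every finite sample. No procedure improves on it by more than a factor that tends to one as the number of rules and the confidence level grow, uniformly in the sample size and the cost distribution. In particular, for large classes the root-$n$ rate is attainable exactly when $E[AB]<\infty$, and we find its optimal constant. Gibbs rules and majority votes can be worse by an arbitrarily large factor.

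**JEL Classification:** C44, C53, D81

**Keywords:** asymmetric loss, oracle inequality, PAC-Bayesian aggregation, minimax regret, value of information

## 1 Introduction

A lender who misjudges a borrower, or an inspector who misjudges a shipment, pays a price that depends on the direction of the mistake and on the case at hand. One kind of mistake may be far more expensive than the other, and its cost may be heavy-tailed across cases. Elliott and Lieli (2013) proposed fitting decision rules directly to such payoffs. We ask how much utility must be lost when the rule is learned from a sample, and how the answer depends on the payoffs.

Pellatt and Sun (n.d.), henceforth PS, give a PAC-Bayesian answer. Let $R$ be the risk, $\pi$ a prior over decision rules, and $\hat\rho_\lambda$ the Gibbs posterior. Suppose that the cost $\psi(X,Y)$ of a mistake has mean $\mu_\psi$ and satisfies $E e^{t^2\psi^2}\le e^{K_\psi^2t^2}$ for $|t|\le 1/K_\psi$. Their Theorem 8(c) states that, with probability at least $1-\epsilon$,

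$$
\int R\,d\hat\rho_\lambda\le \min_\rho\left\{\int R\,d\rho+\frac2\lambda D_{\rm KL}(\rho,\pi)\right\}+\frac{2\lambda(K_\psi^2+\mu_\psi^2)}{n}+\frac2\lambda\log\frac2\epsilon. \tag{1}
$$

Several related results are known. Catoni (2007) and Alquier et al. (2016) prove inequalities of this form, and faster ones under margin conditions. Second moments can replace exponential moments in deviation bounds (Catoni, 2012; Haddouche and Guedj, 2023) and in oracle inequalities that hold in expectation (Audibert, 2009). Wintenberger (2017) and van der Hoeven et al. (2023) obtain high-probability aggregation bounds by adding second-order corrections to sequential algorithms.

For symmetric unit costs, Cesa-Bianchi et al. (1997) find the sharp asymptotic regret of sequential prediction. Mathiasen et al. (2026) determine the high-probability minimax regret of VC classes up to universal constants. Kamalaruban and Williamson (2018) give lower bounds for constant asymmetric costs, and Kamalaruban (2018) raises the covariate-dependent case as a question. To our knowledge, the optimal dependence of (1) on the utility function has not been determined.

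Our approach draws on two older lines of work. From sequential prediction we take the averaging of successive posteriors (Barron, 1987; Catoni, 2004) and the choice of an action that protects against both outcomes (Vovk, 1990). From information theory we take the value of information (Stratonovich, 1965), the power means behind random coding exponents (Gallager, 1968), and lower bounds by list decoding and change of measure (Shannon et al., 1967; Blahut, 1974). The new ingredients are a reweighting scheme whose guarantee is the exact dual of such a lower bound, and a version of the lower bound that is uniform over payoffs.

The paper makes three contributions. Write $L=\log(1/\epsilon)$, and let $K=\log M$ for a class of $M$ rules.

1. We strengthen (1). A different posterior satisfies it with $2(K_\psi^2+\mu_\psi^2)$ replaced by $E\psi^2/8$, which is at least sixteen times smaller and needs only a second moment. A second rule, which hedges according to the observed costs, replaces $E\psi^2$ by $E[AB]$ (Corollary 4).

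2. For each law $\nu$ of $(A,B)$ we define a function $F_\nu$ and show that the minimax regret $r_n^*$ satisfies
$$
(1-o(1))\,F_\nu(K/n,L/n)\le r_n^*\le F_\nu(K/n,L/n).
$$
The $o(1)$ term vanishes as $K,L\to\infty$, uniformly in $n$ and $\nu$. The upper bound holds for arbitrary priors, with $K$ a bound on the KL divergence. This is our main result (Theorem 7).

3. We evaluate $F_\nu$ within a factor of five for every $\nu$, and asymptotically with its exact constant. When $K\to\infty$, $\epsilon\le1/2$ and $K+L=o(n)$,
$$
r_n^*\sim\sqrt{\frac{E[AB]}{2n}}\,\big(\sqrt K+\sqrt L\big).
$$

Section 2 sets out the model and the rules. Section 3 states the results, Section 4 discusses implementation, and Section 5 concludes. All proofs are in the appendix.

## 2 Forecasting Framework

### 2.1 Model

The decision maker observes $X\in\mathcal X\subset\mathbb R^d$, takes an action $a\in\{-1,1\}$, and receives a known utility $U(a,Y,X)$, where $Y\in\{-1,1\}$. The cost of a mistake is $\psi(x,y)=U(y,y,x)-U(-y,y,x)$. Put

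$$
A(x)=\psi(x,1),\qquad B(x)=\psi(x,-1),\qquad W=Y\psi(X,Y).
$$

**Assumption 1.** *The functions $A$ and $B$ are measurable, positive and finite.*

**Assumption 2.** *The pairs $(X_t,Y_t)$, $t=1,\dots,n$, are iid copies of $(X,Y)$, and $E\min\{A(X),B(X)\}<\infty$.*

Assumption 2 holds, for example, for any iid sample with $E\psi<\infty$. We denote the law of $(A(X),B(X))$ by $\nu$ and set

$$
c=\frac{B}{A+B},\qquad \psi_0=\frac{AB}{A+B},\qquad \sigma^2=E[AB]\in(0,\infty].
$$

The decision maker is indifferent between the actions when $Y=1$ has probability $c$. Both actions then have expected loss $\psi_0\le\min(A,B)$. We often use

$$
cA=(1-c)B=\psi_0,\qquad cA^2+(1-c)B^2=AB. \tag{2}
$$

A *rule* is a measurable map $p:\mathcal X\to[0,1]$ giving the probability of action $1$. Its loss and risk are

$$
\ell(p,Y,X)=A(X)1\{Y=1\}-p(X)W\ge0,\qquad R(p)=E\,\ell(p,Y,X)\in[0,\infty].
$$

As with the Gibbs risk in (1), the risk averages over the randomization of the action.

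**Assumption 3.** *The reference rules $a(x,\theta)\in\{-1,1\}$ are jointly measurable, the $\sigma$-algebra on $\Theta$ is countably generated, and the prior $\pi$ does not depend on the sample.*

Let $z(x,\theta)=1\{a(x,\theta)=1\}$. The Gibbs rule of a distribution $\rho$ is $p_\rho(x)=\int z(x,\theta)\,d\rho(\theta)$, so that $R(p_\rho)=\int R\,d\rho$. Assumptions 1–3 are maintained throughout, $\epsilon\in(0,1)$, and infima over $\rho$ run over distributions with $D_{\rm KL}(\rho,\pi)<\infty$.

### 2.2 Sequential Aggregation Rules

Fix tuning constants $\alpha,\tau>0$ and put $\beta=\alpha/(1+\alpha)$. For $s,v\in[0,1]$, $w\in\mathbb R$ and $z\in\{0,1\}$, define

$$
f(s,v)=\left[v^\beta s^{1-\beta}+(1-v)^\beta(1-s)^{1-\beta}\right]^{1+\alpha},
$$

$$
g(v,w)=\max_{0\le s\le1}\{sw+\tau f(s,v)\},\qquad m_z(v,w)=\frac{g(v,w)-zw}{\tau}. \tag{3}
$$

We write $v_1=v$ and $v_0=1-v$, and likewise for $s$.

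**Lemma 1.**

*(a) The function $g$ is continuous. It is convex in $w$ with slopes in $[0,1]$. Moreover $g(v,0)=\tau$, $g(v,w)\le\tau+\max(w,0)$, and $m_z\ge0$.*

*(b) If $v_z>0$ then $m_z>0$, and $\sum_{z:v_z>0}v_zm_z^{-1/\alpha}\le1$. If $0<v<1$, the sum equals one and the maximum in (3) is attained at $s_z\propto v_zm_z^{-1-1/\alpha}$.*

*(c) If $\alpha\le1$, then*
$$
g(v,w)\le\tau+vw+\frac{w^2}{8\beta\tau}.
$$
*For every $\alpha>0$, this holds with the last term multiplied by $1+2\min\{1,3|w|/(2\beta\tau)\}^2$.*

**Definition 2.** *Let $\rho_1=\pi$, and define probability measures recursively by*
$$
d\rho_{t+1}(\theta)\ \propto\ m_{z(X_t,\theta)}\big(p_{\rho_t}(X_t),W_t\big)^{-1/\alpha}\,d\rho_t(\theta).
$$
*The averaged posterior is $\bar\rho=n^{-1}\sum_{t=1}^n\rho_t$. The hedged rule is $\hat p=n^{-1}\sum_{t=1}^np_t$, where*
$$
p_t(x)=\frac{g\big(p_{\rho_t}(x),A(x)\big)-g\big(p_{\rho_t}(x),-B(x)\big)}{A(x)+B(x)}.
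$$

By Lemma 1, each $\rho_t$ is well defined and equivalent to $\pi$, and $p_t(x)\in[0,1]$. With $v=p_{\rho_t}(x)$, the choice of $p_t$ makes $g(v,w)-p_t(x)w$ equal at $w=A(x)$ and $w=-B(x)$. The common value is

$$
h(v;A,B)=c\,g(v,A)+(1-c)\,g(v,-B). \tag{4}
$$

Let $H_{\alpha,\tau}(A,B)=\max_{0\le v\le 1}h(v;A,B)$. Lemma 1 and (2) give

$$
\tau\le H_{\alpha,\tau}\le\tau+\psi_0,\qquad\text{and}\qquad H_{\alpha,\tau}\le\tau+\frac{AB}{8\beta\tau}\ \text{ if }\alpha\le1. \tag{5}
$$

In particular, $H_{\alpha,\tau}$ is integrable.

## 3 Minimax Analysis Under Utility-Based Loss

### 3.1 Oracle Inequalities for the Decision Rules

For $\kappa,\gamma\ge0$, define

$$
\Phi_{\alpha,\tau}(\kappa,\gamma)=E\,H_{\alpha,\tau}(A,B)-\tau e^{-\alpha\kappa-\gamma}.
$$

This depends on the data distribution only through $\nu$.

**Theorem 3.** *For any $\alpha,\tau>0$, with probability at least $1-\epsilon$,*
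$$
R(\hat p)\le\inf_\rho\left\{R(p_\rho)+\Phi_{\alpha,\tau}\left(\frac{D_{\rm KL}(\rho,\pi)}n,\frac Ln\right)\right\}.
$$

The next statement has the same form as (1).

**Corollary 4.** *Let $0<\alpha\le1$, $\lambda>0$ and $\tau=n/(\alpha\lambda)$. Each of the following holds with probability at least $1-\epsilon$:*

$$
\text{(a)}\quad \int R\,d\bar\rho\le\inf_\rho\left\{\int R\,d\rho+\frac{D_{\rm KL}(\rho,\pi)}\lambda\right\}+\frac{(1+\alpha)\lambda\,E\psi^2}{8n}+\frac{L}{\alpha\lambda},
$$

$$
\text{(b)}\quad R(\hat p)\le\inf_\rho\left\{\int R\,d\rho+\frac{D_{\rm KL}(\rho,\pi)}\lambda\right\}+\frac{(1+\alpha)\lambda\,E[AB]}{8n}+\frac{L}{\alpha\lambda}.
$$

To compare (a) with (1), take $\alpha=1$ and replace $\lambda$ by $\lambda/2$. The infimum is then the one in (1), and the remainder is $\lambda E\psi^2/(8n)+2L/\lambda$. Jensen's inequality gives $E\psi^2\le K_\psi^2$, so the bound in (a) is strictly smaller whenever (1) applies. If $|U|\le U_{\max}$, PS also allow the variance term $\lambda U_{\max}^2/n$. Ours is at most half of that.

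Part (b) is useful when the costs are asymmetric. The largest value of $E\psi^2$ over the unknown conditional law of $Y$ is $E\max(A,B)^2$, which can be much larger than $E[AB]$. For instance, if $B=1$, then (b) gives the root-$n$ rate as soon as $A$ has a finite mean.

### 3.2 The Optimal Remainder

We now show that Theorem 3, suitably tuned, is the best possible inequality of its kind.

**Definition 5.** *A signal model is a law $q$ of $(S,Y,Z)$, where $S=(A,B,\xi)$, $\xi\in\mathbb N$ is an auxiliary label and $Z\in\{0,1\}$, such that $(A,B)\sim\nu$ and $q(Y=1\mid S)=c$. Its value is $V(q)=E_q[ZW]$. For $\kappa,\gamma\ge0$, let*
$$
F_\nu(\kappa,\gamma)=\sup\left\{V(q):\ I_Q(Y;Z\mid S)\le\kappa,\ \ D_{\rm KL}(Q,q)\le\gamma\right\}.
$$
*The supremum is over signal models $q$ and arbitrary laws $Q$ of $(S,Y,Z)$, and $I_Q$ is conditional mutual information under $Q$.*

Here $V(q)$ is the gain to an otherwise indifferent decision maker who takes action $1$ when $Z=1$. Thus $F_\nu(\kappa,0)$ is the value to her of $\kappa$ nats of information about $Y$. The second argument allows for atypical samples, of probability roughly $e^{-n\gamma}$, in which the signal appears less informative than it is.

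**Lemma 6.** *The function $F_\nu$ is finite, nonnegative, nondecreasing and concave. For $\kappa,\gamma>0$,*
$$
F_\nu(\kappa,\gamma)=\inf_{\alpha,\tau>0}\Phi_{\alpha,\tau}(\kappa,\gamma).
$$

A *procedure* is any measurable map from the sample, and possibly an independent random seed, to a rule $\tilde p$. The *minimax regret* $r_n^*(\nu,M,\epsilon)$ is the infimum of the numbers $r$ with the following property. For every covariate space, utility function and class of $M$ reference rules $a_1,\dots,a_M$, some procedure satisfies

$$
\Pr\Big\{R(\tilde p)>\min_jR(a_j)+r\Big\}\le\epsilon
$$

under every data distribution whose cost law is $\nu$. The procedure may depend on $\nu$, $n$ and $\epsilon$.

**Theorem 7.**

*(a) Let $K>0$ and $r>F_\nu(K/n,L/n)$. There are $\alpha,\tau>0$ such that, for every reference class and prior, with probability at least $1-\epsilon$,*
$$
R(\hat p)\le\inf\{R(p_\rho):D_{\rm KL}(\rho,\pi)\le K\}+r.
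$$
*In particular, for all $n$, $\epsilon$ and $M\ge2$, with $K=\log M$,*
$$
r_n^*(\nu,M,\epsilon)\le F_\nu(K/n,L/n).
$$

*(b) Let $0<\delta\le1/4$, $K=\log M\ge64\delta^{-4}$ and $L\ge32\delta^{-2}$. For every $n$ and every $\nu$,*
$$
r_n^*(\nu,M,\epsilon)\ge(1-3\delta)\,F_\nu(K/n,L/n).
$$

*(c) If the condition on $L$ in (b) is replaced by $\epsilon\le1/2$, then $r_n^*(\nu,M,\epsilon)\ge(1-3\delta)F_\nu(K/n,0)$.*

The thresholds in (b) are conservative, but they involve neither $n$ nor $\nu$. The theorem therefore covers classes of size exponential in $n$, heavy-tailed costs, and payoffs that change with $n$.

To evaluate $F_\nu$, define

$$
\Omega_\nu(u)=\inf_{\tau>0}\left\{E\min\left(\psi_0,\frac{AB}{4\tau}\right)+\tau u\right\}.
$$

**Theorem 8.** *Let $\kappa,\gamma>0$.*

*(a) $\frac15\,\Omega_\nu(\kappa+\gamma)\le F_\nu(\kappa,\gamma)\le\Omega_\nu(\kappa+\gamma)\le\sigma\sqrt{\kappa+\gamma}$.*

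*(b) If $\gamma\le\kappa$, then $F_\nu(\kappa,\gamma)\le\sigma(\sqrt\kappa+\sqrt\gamma)/\sqrt2$.*

*(c) For fixed $\nu$, as $\kappa+\gamma\to0$,*
$$
\frac{\sqrt2\,F_\nu(\kappa,\gamma)}{\sqrt\kappa+\sqrt\gamma}\to\sigma\in(0,\infty].
$$

**Corollary 9.** *Fix $\nu$. If $M\to\infty$, $\epsilon\le1/2$ and $\log(M/\epsilon)/n\to0$, then*
$$
\frac{\sqrt{2n}\ r_n^*(\nu,M,\epsilon)}{\sqrt{\log M}+\sqrt{\log(1/\epsilon)}}\to\sqrt{E[AB]}\in(0,\infty].
$$

In this regime the root-$n$ rate holds if and only if $E[AB]<\infty$. Otherwise Theorem 8(a) gives the rate. For example, if $A=B$ has a Pareto distribution with index $k\in(1,2)$, then $\Omega_\nu(u)$ is of order $u^{1-1/k}$ as $u\to0$. The expression $\sqrt\kappa+\sqrt\gamma$ also appears in the sphere-packing exponent of very noisy channels (Gallager, 1968).

Corollary 9 also shows that none of the three coefficients in Corollary 4 can be lowered while the others are kept. Take $A=B$, so that $E\psi^2=E[AB]$, take a uniform prior and $L=\alpha^2\log M$, and optimize $\lambda$. Both remainders then equal the asymptotic minimax value.

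The dependence on $E[AB]$ cannot be obtained by changing the posterior alone.

**Proposition 10.** *Let the costs $A$ and $B$ be constant. There is a class of two rules with the following property. Every procedure that returns the Gibbs rule or the majority vote of some posterior has, under some data distribution, regret at least $A/(6\sqrt n)$ with probability greater than $1/4$.*

For the same class, Corollary 4(b) bounds the regret of the hedged rule by $\sqrt{AB\log 8/n}$ with probability at least $3/4$. The ratio of the two bounds is of order $\sqrt{A/B}$.

### 3.3 Aggregation over Complexity Levels

Theorem 7(a) tunes the rule to a chosen complexity $K$. A second layer of aggregation removes this choice without splitting the sample.

**Theorem 11.** *Suppose $\sigma<\infty$, and put $L'=\log(2/\epsilon)$. There is a rule $\tilde p$, tuned using only $\nu$, $n$ and $\epsilon$, such that with probability at least $1-\epsilon$,*
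$$
R(\tilde p)\le\inf_\rho\left\{R(p_\rho)+F_\nu\left(\frac{D_{\rm KL}(\rho,\pi)+1}{n},\frac{L'}n\right)+\sigma\,\frac{L'+\log(D_{\rm KL}(\rho,\pi)+2)}{\sqrt{nL'}}\right\}.
$$

By Theorem 8(c), the last term is negligible when $L'\ll D_{\rm KL}(\rho,\pi)\ll n$. A single rule thus has the optimal constant throughout that range. We do not claim the optimal constant for $\tilde p$ at smaller divergences.

## 4 Implementation

For $\alpha=1$, the identity in Lemma 1(b) is a quadratic equation, and

$$
g(v,w)=\frac{\tau+w+\sqrt{(\tau-w)^2+4v\tau w}}2 .
$$

At observation $t$, evaluate $g$ at $v=p_{\rho_t}(X_t)$ and $w=W_t$. If $0<v<1$, multiply the weights of the rules that chose $1$ by $\tau/(g-W_t)$ and the other weights by $\tau/g$. If $v\in\{0,1\}$, leave the weights unchanged. To act at a new point $x$, draw $t$ uniformly from $\{1,\dots,n\}$ and choose action $1$ with probability $p_t(x)$.

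For $M$ rules, training takes $O(nM)$ operations. The choice $\tau=(\sigma/2)\sqrt{n/(K+L)}$ gives the remainder $\sigma\sqrt{(K+L)/n}$. For other values of $\alpha$, one finds $g$ by solving the monotone scalar equation in Lemma 1(b).

The tuning constants must not depend on the training sample. Theorem 3 is valid for any fixed choice. The optimal choice uses $\nu$, which is determined by the known utility function and the distribution of the covariates.

## 5 Conclusion

We have identified the optimal remainder in the PAC-Bayesian oracle inequality for binary decisions with covariate-dependent payoffs. It is the function $F_\nu$, and for small arguments it depends on the payoffs through $E[AB]$. Attaining it can require a rule that adjusts its action to the costs of the case being decided.

Our optimality statements concern randomized rules, and the worst case over reference classes and data distributions with a given cost law. Margin conditions or a small comparator risk can allow faster rates, which we have not studied.

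## 6 Appendix of Proofs

We write $\mathrm{kl}(s,v)$ for the KL divergence between Bernoulli laws. We use Pinsker's inequality, the data processing inequality, and the change-of-measure inequality
$$
E_Q\varphi\le D_{\rm KL}(Q,q)+\log E_qe^{\varphi}.
$$

### 6.1 Proofs for Section 2

**Proof of Lemma 1.**

*Part (a).* The function $f$ is continuous, $0\le f\le1$ by Hölder's inequality, and $f(v,v)=1$. The statements about $g$ follow from (3). Taking $s=z$ in (3) gives $m_z\ge0$.

*Part (b).* If $v\in\{0,1\}$, taking $s=v$ gives $m_v\ge1$, which proves the claim.

Let $0<v<1$. The map $G\mapsto\sum_zv_z((G-zw)/\tau)^{-1/\alpha}$ decreases continuously from $\infty$ to $0$ on $(\max(w,0),\infty)$. Let $G$ be the point at which it equals one, and put $\tilde m_z=(G-zw)/\tau$. Since $\beta/\alpha=1-\beta$, Hölder's inequality gives

$$
\sum_zv_z^\beta s_z^{1-\beta}=\sum_z\big(v_z\tilde m_z^{-1/\alpha}\big)^\beta(s_z\tilde m_z)^{1-\beta}\le\Big(\sum_zs_z\tilde m_z\Big)^{1-\beta}.
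$$

Raising to the power $1+\alpha=1/(1-\beta)$ yields $\tau f(s,v)\le G-sw$. Equality holds when $s_z\propto v_z\tilde m_z^{-1-1/\alpha}$. Hence $g(v,w)=G$.

*Part (c).* Write $x=s-v$. For $s,v\in(0,1)$, put

$$
u=\frac{v^\beta s^{1-\beta}}{v^\beta s^{1-\beta}+(1-v)^\beta(1-s)^{1-\beta}} .
$$

First let $\alpha\le1$, so that $\beta\le1/2$. We claim that

$$
f(s,v)+2\beta x^2\le1\quad\text{on }[0,1]^2. \tag{6}
$$

This holds at the four corners. At any other boundary point, the left side has inward derivative $+\infty$, so that point is not a maximizer. At an interior point,

$$
\partial_s\log f=\frac{u-s}{s(1-s)},\qquad \partial_v\log f=\alpha\,\frac{u-v}{v(1-v)}.
$$

An interior maximizer therefore satisfies

$$
f\cdot(s-u)=4\beta x\,s(1-s),\qquad f\cdot(u-v)=4(1-\beta)x\,v(1-v).
$$

If $x=0$, then (6) is immediate. Otherwise, adding the equations and dividing by $x$ gives

$$
f=1-\beta(2s-1)^2-(1-\beta)(2v-1)^2\le1-4\beta(1-\beta)x^2\le1-2\beta x^2 .
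$$

This proves (6). Consequently $g-\tau-vw\le\sup_x\{xw-2\beta\tau x^2\}=w^2/(8\beta\tau)$.

For general $\alpha$, direct calculation and Pinsker's inequality give

$$
-\log f=\alpha\,\mathrm{kl}(u,v)+\mathrm{kl}(u,s)\ge2\alpha(u-v)^2+2(u-s)^2\ge2\beta x^2 .
$$

This is the Rényi form of Pinsker's inequality (Gilardoni, 2010). The bound $f\le e^{-2\beta x^2}$ extends to the boundary by continuity. Since $1-e^{-y}\ge y/(1+y)$ for $y\ge0$,

$$
g-\tau-vw\le\max_{0\le x\le1}\left\{x|w|-\frac{2\beta\tau x^2}{1+2x^2}\right\}.
$$

The expression in braces is negative for $x>x_0=\min\{1,3|w|/(2\beta\tau)\}$. For $x\le x_0$ it is at most $(1+2x_0^2)w^2/(8\beta\tau)$. ∎

### 6.2 Proofs for Section 3.1

The following lemma allows the reference rules to change over time, which is needed for Theorem 11.

**Lemma 12.** *Let $z_t(x,\theta)\in\{0,1\}$ and $p_t(x)\in[0,1]$ depend measurably on the first $t-1$ observations. Write $p_{t,\rho}=\int z_t\,d\rho$, and define $\rho_t$ as in Definition 2, using $z_t$ at step $t$. Suppose that a fixed integrable function $\chi\ge0$ satisfies*
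$$
g\big(p_{t,\rho_t}(x),w\big)-p_t(x)w\le\chi(x,y),\qquad w=y\psi(x,y),
$$
*for all $t,x,y$. Then, for each fixed $\rho$ with $D=D_{\rm KL}(\rho,\pi)<\infty$, with probability at least $1-\epsilon$,*
$$
\frac1n\sum_{t=1}^nR(p_t)\le\frac1n\sum_{t=1}^nR(p_{t,\rho})+E\chi-\tau e^{-(\alpha D+L)/n}.
$$

**Proof.** Let $m^{(t)}(\theta)=m_{z_t(X_t,\theta)}(p_{t,\rho_t}(X_t),W_t)$. Outside a $\pi$-null set, this function takes at most two values, both positive. By Lemma 1(b), every normalizing constant in the recursion is at most one. Hence

$$
\int\prod_{t=1}^nm^{(t)}(\theta)^{-1/\alpha}\,d\pi(\theta)\le1 .
$$

The change-of-measure inequality gives $\sum_t\int\log m^{(t)}\,d\rho\ge-\alpha D$. Define

$$
N_t=\frac{\chi(X_t,Y_t)-\big(p_{t,\rho}(X_t)-p_t(X_t)\big)W_t}{\tau}.
$$

The hypothesis implies $N_t\ge\int m^{(t)}d\rho>0$. By Jensen's inequality, on every sample,

$$
\sum_t\log N_t\ge-\alpha D. \tag{7}
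$$

Let $\mu_t\in[0,\infty]$ be the conditional mean of $N_t$ given the first $t-1$ observations, and let $\zeta=e^{-(\alpha D+L)/n}$. Since $ye^{1-y}\le1$, iterated expectations give

$$
E\prod_{t=1}^n\frac{N_t}{\zeta}\,e^{1-\mu_t/\zeta}\le1 .
$$

By Markov's inequality, the product is at most $e^L$ with probability at least $1-\epsilon$. On that event, (7) gives

$$
\frac1\zeta\sum_t\mu_t\ge n-\alpha D-n\log\zeta-L=n. \tag{8}
$$

This inequality also holds trivially if some $\mu_t$ is infinite.

Finally, $\tau N_t+\ell(p_t,Y_t,X_t)=\chi(X_t,Y_t)+\ell(p_{t,\rho},Y_t,X_t)$, and all four terms are nonnegative. Taking conditional expectations gives $\tau\mu_t+R(p_t)=E\chi+R(p_{t,\rho})$. Average over $t$ and apply (8). ∎

**Proof of Theorem 3.** By (4), Lemma 12 applies with $z_t=z$ and $\chi=H_{\alpha,\tau}(A,B)$. Since $R$ is affine, this proves the bound for each fixed $\rho$.

The right side of that bound is nonrandom. Choose a sequence of distributions along which it decreases to its infimum. The corresponding failure events increase, so their union has probability at most $\epsilon$. ∎

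**Proof of Corollary 4.** For the stated $\tau$,

$$
\tau\big(1-e^{-(\alpha D+L)/n}\big)\le\frac D\lambda+\frac L{\alpha\lambda},\qquad \frac1{8\beta\tau}=\frac{(1+\alpha)\lambda}{8n}.
$$

Part (b) follows from Theorem 3 and (5). For part (a) we may assume $E\psi^2<\infty$. By Lemma 1(c), Lemma 12 applies with $p_t=p_{\rho_t}$ and $\chi=\tau+\psi^2/(8\beta\tau)$. Pass to the infimum as before. ∎

### 6.3 Proofs for Section 3.2

For a signal model $q$, let
$$
\Delta(S)=q(Z=1\mid S,Y=1)-q(Z=1\mid S,Y=-1).
$$
By (2), $E_q|W|=2E\psi_0<\infty$ and $V(q)=E_q[\psi_0\Delta]$. A *pair* means $(q,Q)$ as in Definition 5 with finite divergence. We abbreviate its value, information and divergence by $V$, $I$ and $D$.

**Proof of Lemma 6.** Monotonicity is clear, and $F_\nu\le E\psi_0$. Taking $Z=0$ and $Q=q$ shows that $F_\nu\ge0$.

*Step 1: mixtures.* Given two pairs, relabel $\xi$ so that it is odd in the first and even in the second. For $\omega,\omega'\in(0,1)$, let $q=\omega q_1+(1-\omega)q_2$ and $Q=\omega'Q_1+(1-\omega')Q_2$. Then

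$$
V=\omega V_1+(1-\omega)V_2,\qquad I=\omega'I_1+(1-\omega')I_2,
$$
$$
D=\omega'D_1+(1-\omega')D_2+\mathrm{kl}(\omega',\omega).
$$

Taking $\omega'=\omega$ shows that $F_\nu$ is concave.

For fixed $\alpha$, put $\zeta=e^{-\alpha I-D}$. Taking $\omega'=\omega\zeta_1/(\omega\zeta_1+(1-\omega)\zeta_2)$ gives $\zeta=\omega\zeta_1+(1-\omega)\zeta_2$. Hence the set $\mathcal C_\alpha$ of points $(\zeta,V)$ generated by pairs is convex. It contains $(1,0)$.

*Step 2: $F_\nu\le\Phi_{\alpha,\tau}$.* Take a pair with $I\le\kappa$ and $D\le\gamma$. Put $v(S)=Q(Z=1\mid S)$ and $m=m_Z(v(S),W)$. Then

$$
V+\tau E_qm=E_q\,h(v(S);A,B)\le EH_{\alpha,\tau}. \tag{9}
$$

Since $E_qm$ and $D$ are finite, the positive part of $\log m$ is $Q$-integrable. Apply the change-of-measure inequality to $Z$ given $(S,Y)$, with reference law Bernoulli$(v(S))$. Lemma 1(b) then gives $-\alpha^{-1}E_Q\log m\le I$. A second application gives

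$$
\log E_qm\ge E_Q\log m-D\ge-\alpha\kappa-\gamma .
$$

With (9), this yields $V\le\Phi_{\alpha,\tau}(\kappa,\gamma)$.

*Step 3: $EH_{\alpha,\tau}\le\sup_{\mathcal C_\alpha}(V+\tau\zeta)$.* Fix $\eta>0$ and an enumeration of the rationals in $(0,1)$. Let $v(A,B)$ be the first one with $h(v;A,B)>H_{\alpha,\tau}(A,B)-\eta$. This choice is measurable.

Define $q$ by taking $\xi$ constant and $q(Z=z\mid S,Y)\propto v_zm_z(v,W)^{-1-1/\alpha}$. With $m=m_Z(v,W)$, define $dQ=m\,dq/E_qm$. By Lemma 1(b),

$$
Q(Z=z\mid S,Y)=v_zm_z(v,W)^{-1/\alpha}.
$$

Therefore $E_Q[\log m\mid S,Y]=-\alpha\,\mathrm{kl}(Q(Z=1\mid S,Y),v)\le0$. The negative part of $\log m$ is $Q$-integrable because $m\log m$ is bounded below. It follows that $\log m$ is $Q$-integrable, and

$$
I\le E_Q\,\mathrm{kl}\big(Q(Z=1\mid S,Y),v\big)=-\frac1\alpha E_Q\log m,\qquad D=E_Q\log m-\log E_qm .
$$

Thus $\zeta\ge E_qm$. The identity in (9) holds for this $v$ as well, so $V+\tau\zeta\ge EH_{\alpha,\tau}-\eta$. Let $\eta\to0$.

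*Step 4: choice of $\alpha$ and $\tau$.* Let $(a_0,b_0)$ be a supergradient of $F_\nu$ at the interior point $(\kappa,\gamma)$. Its entries are nonnegative. For $\eta>0$, set

$$
a=a_0+\eta,\qquad b=b_0+\eta,\qquad \alpha=a/b,\qquad \Lambda=F_\nu(\kappa,\gamma)-a_0\kappa-b_0\gamma .
$$

Every pair satisfies $V\le F_\nu(I,D)\le\Lambda+aI+bD=\Lambda-b\log\zeta$. Hence $\mathcal C_\alpha$ is disjoint from the open convex set

$$
\mathcal O=\{(\zeta,V):\zeta>0,\ V>\Lambda-b\log\zeta\}.
$$

By separation, some nonzero functional $\tau\zeta+\tau'V$ has supremum over $\mathcal C_\alpha$ at most its infimum over $\mathcal O$. Both coefficients are nonnegative, since $\mathcal O$ is closed under increasing either coordinate. We cannot have $\tau=0$, because $V$ is unbounded below on $\mathcal O$. We cannot have $\tau'=0$, because $\zeta$ can be arbitrarily small on $\mathcal O$ while $(1,0)\in\mathcal C_\alpha$.

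Normalize $\tau'=1$, and evaluate the functional at the boundary point of $\mathcal O$ with $\zeta=e^{-\alpha\kappa-\gamma}$. By Step 3,

$$
EH_{\alpha,\tau}\le\tau e^{-\alpha\kappa-\gamma}+\Lambda+a\kappa+b\gamma .
$$

That is, $\Phi_{\alpha,\tau}(\kappa,\gamma)\le F_\nu(\kappa,\gamma)+\eta(\kappa+\gamma)$. Since $\eta$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 7.**

*Part (a).* Combine Theorem 3 with Lemma 6, noting that $\Phi_{\alpha,\tau}$ increases in $\kappa$. For a finite class, use the uniform prior and point masses.

*Part (b).* We construct $M$ data distributions such that any one rule performs well under only a few of them. We then show that the sample cannot reliably identify such a short list.

*Step 1: a regular signal.* Take any pair with

$$
nI\le(1-\delta)K,\qquad nD\le(1-\delta)L \tag{10}
$$

and value $V_0>0$. By concavity and nonnegativity of $F_\nu$, the supremum of the value subject to (10) is at least $(1-\delta)F_\nu(K/n,L/n)$. If no such pair has positive value, there is nothing to prove.

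Apply the following operations under both $q$ and $Q$. First replace $Z$ by $1-Z$ wherever $\Delta(S)<0$. Then, independently with probability $\delta$, replace $Z$ by a fair coin. Data processing preserves (10). The new pair has $\Delta\ge0$ and value $V\ge(1-\delta)V_0$. Moreover $Q(Z=1\mid S,Y)$ and $v(S)=Q(Z=1\mid S)$ have versions lying everywhere in $[\delta/2,1-\delta/2]$.

*Step 2: the decision problem.* Let $X=(S,Z_1,\dots,Z_M)$. The costs are the first two coordinates of $S$, and $a_j(X)=2Z_j-1$.

Under $P_j$, let $(S,Y,Z_j)\sim q$, and let the other $Z_k$ be conditionally iid Bernoulli$(v(S))$. Each $P_j$ has cost law $\nu$. Define $Q_j$ in the same way from $Q$. Under $Q_0$, let $(S,Y)$ have its $Q$-marginal, and let all the $Z_k$ be conditionally iid Bernoulli$(v(S))$.

Under $P_j$, any rule $p$ satisfies $R(p)-R(a_j)=V-E_{P_j}[pW]$. Its regret is therefore at least $(1-\delta)V$ unless $j$ belongs to

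$$
\mathcal L(p)=\{j:E_{P_j}[pW]>\delta V\}.
$$

*Step 3: the list is short.* Let $E_*$ denote expectation when $S$ has its $q$-marginal and all the $Z_k$ are conditionally iid Bernoulli$(v(S))$. Summing over $Y$ and using (2),

$$
E_{P_j}[pW]=E_*\left[p(X)\,\psi_0\Delta\,\frac{Z_j-v}{v(1-v)}\right].
$$

Let $N=|\mathcal L(p)|$. Sum over $j\in\mathcal L(p)$ and apply the Cauchy–Schwarz inequality conditionally on $S$. Since $\Delta\ge0$ and $v(1-v)\ge\delta/4$,

$$
N\delta V\le E_*\left[\psi_0\Delta\sqrt{\frac N{v(1-v)}}\right]\le V\sqrt{\frac{4N}\delta}.
$$

Thus $|\mathcal L(p)|\le4\delta^{-3}$ for every rule $p$.

*Step 4: likelihood ratios.* Define

$$
T_j=\log\frac{dQ_j^n}{dQ_0^n},\qquad T_j'=\log\frac{dQ_j^n}{dP_j^n}.
$$

Under $Q_j^n$, the variable $T_j$ is a sum of $n$ iid copies of $\log\varrho$, where $\varrho=Q(Z\mid S,Y)/Q(Z\mid S)\le2/\delta$. For $0<y\le2/\delta$,

$$
y\log^2y\le\big(2+\log(2/\delta)\big)(y\log y-y+1).
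$$

Indeed, the right side minus the left side vanishes at $y=1$ and has derivative $(\log y)(\log(2/\delta)-\log y)$.

Set $y=\varrho$ and integrate under the law of $(S,Y,Z_j)$ induced by $Q_0$. This gives $E_Q\log^2\varrho\le(2+\log(2/\delta))I\le2I/\delta$. By (10) and Chebyshev's inequality,

$$
Q_j^n\{T_j>(1-\delta/2)K\}\le\frac8{\delta^3K}\le\frac\delta8. \tag{11}
$$

Under $Q_j^n$, the variable $T_j'$ has mean $nD$. Its negative part has mean at most $E e^{-T_j'}\le1$. Since $L\ge4/\delta$, Markov's inequality gives

$$
Q_j^n\{T_j'>(1-\delta/2)L\}\le\frac{(1-\delta)L+1}{(1-\delta/2)L}\le1-\frac\delta4 .
$$

Hence $\mathcal E_j=\{T_j\le(1-\delta/2)K,\ T_j'\le(1-\delta/2)L\}$ satisfies $Q_j^n(\mathcal E_j)\ge\delta/8$.

*Step 5: change of measure.* Fix a procedure and write $\mathcal L=\mathcal L(\tilde p)$. An independent random seed does not affect the likelihood ratios. By Step 3,

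$$
\frac1M\sum_jQ_j^n(\mathcal E_j,\ j\in\mathcal L)\le\frac{e^{(1-\delta/2)K}}M\,E_{Q_0^n}|\mathcal L|\le4\delta^{-3}e^{-32\delta^{-3}}\le\frac\delta{16}. \tag{12}
$$

Some $j$ therefore has $Q_j^n(\mathcal E_j,\ j\notin\mathcal L)\ge\delta/16$. For that $j$,

$$
P_j^n(j\notin\mathcal L)\ge e^{-(1-\delta/2)L}\,\frac\delta{16}\ge\epsilon\,e^{16/\delta}\,\frac\delta{16}>\epsilon .
$$

Thus $r_n^*\ge(1-\delta)V\ge(1-\delta)^2V_0$. Take the supremum over the initial pair and use $(1-\delta)^3\ge1-3\delta$.

*Part (c).* Repeat the argument with $Q=q$. Then $P_j=Q_j$ and $T_j'=0$. By (11) and (12), some $j$ has $P_j^n(j\notin\mathcal L)\ge1-\delta/8-\delta/16>1/2\ge\epsilon$. ∎

**Proof of Theorem 8.** By Lemma 6, for all $\alpha,\tau>0$,

$$
F_\nu(\kappa,\gamma)\le E(H_{\alpha,\tau}-\tau)+\tau(\alpha\kappa+\gamma). \tag{13}
$$

*Part (a).* Taking $\alpha=1$ in (13) and using (5) gives $F_\nu\le\Omega_\nu(\kappa+\gamma)$. Minimizing $\sigma^2/(4\tau)+\tau(\kappa+\gamma)$ gives the last inequality.

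For the lower bound, put $u=\kappa+\gamma$ and

$$
d_\tau=\min\left\{1,\frac{A+B}{4\tau}\right\},\qquad \varphi(\tau)=E[\psi_0d_\tau]=E\min\left(\psi_0,\frac{AB}{4\tau}\right).
$$

The function $\varphi$ is positive, continuous and nonincreasing. Choose $\tau$ with $\varphi(\tau)=\tau u$. Then $\Omega_\nu(u)\le2\varphi(\tau)$.

Let $q(Z=1\mid S,Y)=1/2+x$, where $x=2d_\tau W/(5(A+B))$. By (2),

$$
|x|\le\frac25,\qquad V(q)=\frac25\varphi(\tau),\qquad Ex^2=\frac4{25}E\frac{\psi_0d_\tau^2}{A+B}\le\frac{\varphi(\tau)}{25\tau}=\frac u{25}.
$$

For $|x|\le2/5$, both $\mathrm{kl}(1/2+x,1/2)$ and $\mathrm{kl}(1/2,1/2+x)$ are at most $6x^2$. Their expectations are therefore below $u/2$.

If $\kappa\ge u/2$, take $Q=q$. Otherwise $\gamma>u/2$, and we take $Q$ with the same law of $(S,Y)$ and with $Z$ an independent fair coin. In either case the pair is feasible, so $F_\nu\ge2\varphi(\tau)/5\ge\Omega_\nu(u)/5$.

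*Part (b).* We may assume $\sigma<\infty$. Take $\alpha=\sqrt{\gamma/\kappa}$, and choose $\tau$ so that

$$
\beta\tau=\frac{\sigma}{\sqrt8\,(\sqrt\kappa+\sqrt\gamma)}.
$$

Then $\tau(\alpha\kappa+\gamma)=\beta\tau(\sqrt\kappa+\sqrt\gamma)^2$. Since $\alpha\le1$, the claim follows from (5) and (13).

*Part (c).* If $\sigma<\infty$, use the same tuning without restricting $\alpha$. By Lemma 1(c),

$$
8\beta\tau\,E(H_{\alpha,\tau}-\tau)\le E\left[AB\left(1+2\min\left\{1,\frac{3\max(A,B)}{2\beta\tau}\right\}^2\right)\right].
$$

As $\kappa+\gamma\to0$ we have $\beta\tau\to\infty$, and the right side tends to $\sigma^2$ by dominated convergence. By (13), the upper limit in (c) is at most $\sigma$.

For the lower limit, fix $\eta\in(0,1)$ and $N$ such that $\sigma_N^2=E[AB\,1\{\max(A,B)\le N\}]>0$. Put

$$
W_N=W1\{\max(A,B)\le N\},\qquad a=\frac{(1-\eta)\sqrt{\kappa/2}}{\sigma_N},\qquad b=\frac{(1-\eta)\sqrt{\gamma/2}}{\sigma_N}.
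$$

For small $\kappa+\gamma$, let $q$ and $Q$ have the same law of $(S,Y)$, and set

$$
q(Z=1\mid S,Y)=\tfrac12+(a+b)W_N,\qquad Q(Z=1\mid S,Y)=\tfrac12+aW_N .
$$

Then $Q(Z=1\mid S)=1/2$. Taylor's formula for $\mathrm{kl}$ in its first argument gives

$$
I\le\frac{2a^2\sigma_N^2}{1-4(a+b)^2N^2},\qquad D\le\frac{2b^2\sigma_N^2}{1-4(a+b)^2N^2}.
$$

The pair is feasible once $\kappa+\gamma$ is small enough, and

$$
V=(a+b)\sigma_N^2=(1-\eta)\,\sigma_N\,\frac{\sqrt\kappa+\sqrt\gamma}{\sqrt2}.
$$

Let $\eta\to0$ and $N\to\infty$. This lower bound is also valid when $\gamma=0$ or $\sigma=\infty$. ∎

**Proof of Corollary 9.** Theorems 7(a) and 8(c) give the upper limit. For the lower limit, it suffices to consider subsequences along which $L$ either tends to infinity or stays bounded. In the first case, use Theorems 7(b) and 8(c). In the second case $\sqrt L=o(\sqrt K)$, and we use Theorem 7(c) with the lower bound just proved for $\gamma=0$. Finally let $\delta\to0$. ∎

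**Proof of Proposition 10.** Let $X\in\{-1,1\}$, $Y=1$ and $a_\pm(x)=\pm x$. Put $u=1/(3\sqrt n)$, and let $P_\pm(X=\pm1)=(1+u)/2$. Under $P_\pm$, the rule $a_\pm$ has risk $A(1-u)/2$ and the other rule has risk $A(1+u)/2$.

Suppose the posterior gives the better rule weight at most $1/2$. Its Gibbs rule then has regret at least $Au/2$. Its majority vote is either the worse rule or, with the convention $\operatorname{sign}(0)=-1$ of PS, the constant action $-1$. Both have regret at least $Au/2$.

We have
$$
D_{\rm KL}(P_+^n,P_-^n)=nu\log\frac{1+u}{1-u}\le3nu^2=\frac13.
$$
By Pinsker's inequality, the total variation distance is below $1/2$. Hence, for any sample-dependent posterior $\hat\rho$,

$$
P_+^n\{\hat\rho(a_+)\le\tfrac12\}+P_-^n\{\hat\rho(a_+)>\tfrac12\}>\tfrac12 .
$$

One of the two terms exceeds $1/4$. ∎

### 6.4 Proofs for Section 3.3

**Proof of Theorem 11.** Let $\tau_0=(\sigma/2)\sqrt{n/L'}$. By Lemma 6, for each integer $j\ge1$ we can choose $(\alpha_j,\tau_j)$ with

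$$
\Phi_{\alpha_j,\tau_j}\left(\frac jn,\frac{L'}n\right)\le F_\nu\left(\frac jn,\frac{L'}n\right)+\frac{\tau_0}n\log\frac{j+1}j .
$$

Let $p_t^{(j)}$ and $\hat p^{(j)}$ be the corresponding rules from Definition 2.

Consider the parameter space $\{1,2,\dots\}\times(0,1)$. Its prior gives $j$ mass $1/(j(j+1))$ and is uniform in the second coordinate. Define

$$
z_t(x,(j,u))=1\{u\le p_t^{(j)}(x)\}.
$$

Let $\tilde p$ be the hedged rule built from these reference rules with $\alpha=1$ and $\tau=\tau_0$. The distribution $\delta_j\times\mathrm{Unif}(0,1)$ has divergence $\log(j(j+1))$ from the prior, and its Gibbs rule at step $t$ is $p_t^{(j)}$. By Lemma 12 and (5), for each fixed $j$, with probability at least $1-\epsilon/2$,

$$
R(\tilde p)\le R(\hat p^{(j)})+\frac{\sigma^2}{4\tau_0}+\frac{\tau_0}n\big[L'+\log(j(j+1))\big].
$$

Now fix $\rho$ and take $j=\lfloor D_{\rm KL}(\rho,\pi)\rfloor+1$. Apply Theorem 3 to $\hat p^{(j)}$ with failure probability $\epsilon/2$. By a union bound, with probability at least $1-\epsilon$,

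$$
R(\tilde p)\le R(p_\rho)+F_\nu\left(\frac jn,\frac{L'}n\right)+\sigma\,\frac{L'+\log(j+1)}{\sqrt{nL'}} .
$$

Use $j\le D_{\rm KL}(\rho,\pi)+1$, and pass to the infimum as in the proof of Theorem 3. ∎

## References

Alquier, P., Ridgway, J., and Chopin, N. (2016). On the properties of variational approximations of Gibbs posteriors. *Journal of Machine Learning Research*, 17(236):1–41.

Audibert, J.-Y. (2009). Fast learning rates in statistical inference through aggregation. *Annals of Statistics*, 37(4):1591–1646.

Barron, A. R. (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*. Springer.

Blahut, R. E. (1974). Hypothesis testing and information theory. *IEEE Transactions on Information Theory*, 20(4):405–417.

Catoni, O. (2004). *Statistical Learning Theory and Stochastic Optimization*. Springer.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. Institute of Mathematical Statistics.

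Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48(4):1148–1185.

Cesa-Bianchi, N., Freund, Y., Haussler, D., Helmbold, D. P., Schapire, R. E., and Warmuth, M. K. (1997). How to use expert advice. *Journal of the ACM*, 44(3):427–485.

Elliott, G. and Lieli, R. P. (2013). Predicting binary outcomes. *Journal of Econometrics*, 174(1):15–26.

Gallager, R. G. (1968). *Information Theory and Reliable Communication*. Wiley.

Gilardoni, G. L. (2010). On Pinsker's and Vajda's type inequalities for Csiszár's f-divergences. *IEEE Transactions on Information Theory*, 56(11):5377–5386.

Haddouche, M. and Guedj, B. (2023). PAC-Bayes generalisation bounds for heavy-tailed losses through supermartingales. *Transactions on Machine Learning Research*.

Kamalaruban, P. (2018). Transitions, losses, and re-parameterizations: Elements of prediction games. arXiv:1805.08622.

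Kamalaruban, P. and Williamson, R. C. (2018). Minimax lower bounds for cost sensitive classification. arXiv:1805.07723.

Mathiasen, M. E., Qian, J., and Zhivotovskiy, N. (2026). An optimal agnostic PAC algorithm. arXiv:2608.06363.

Pellatt, D. F. and Sun, Y. (n.d.). Binary forecast and decision rules via PAC Bayesian model aggregation. Working paper, University of California, San Diego.

Shannon, C. E., Gallager, R. G., and Berlekamp, E. R. (1967). Lower bounds to error probability for coding on discrete memoryless channels. I. *Information and Control*, 10(1):65–103.

Stratonovich, R. L. (1965). On the value of information. *Izvestiya of the USSR Academy of Sciences, Technical Cybernetics*, 5:3–12.

van der Hoeven, D., Zhivotovskiy, N., and Cesa-Bianchi, N. (2023). High-probability risk bounds via sequential predictors. arXiv:2308.07588.

Vovk, V. (1990). Aggregating strategies. In *Proceedings of the Third Annual Workshop on Computational Learning Theory*.

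Wintenberger, O. (2017). Optimal learning with Bernstein online aggregation. *Machine Learning*, 106(1):119–141.
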